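# PEAKS NEVER OVERTAKE PITS: THE ONLY TOPOLOGICAL LAW OF GENERIC DIFFUSION IN TWO AND MORE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beyond dimension one, diffusion can create critical points. We determine all generic topological histories it can produce. A generic 1-parameter family of functions on a closed connected manifold of dimension $n\ge 2$ becomes a solution of the heat equation, after smooth changes of time, space, and value, if and only if no local maximum ever overtakes a local minimum. The criterion is the same for every metric, every drift, and every reaction term $g(u)$. It also holds for positive functions on $\mathbb{R}^n$ that decrease radially to zero outside a ball, and there the solution can be chosen as a finite sum of identical isotropic Gaussian kernels, observed over an interval of widths. The realization is exact, with no additional critical points. It follows that generic trajectories of critical points are topologically unconstrained by diffusion, and that no non-constant topological invariant of generic functions is monotone. On closed manifolds, and for $g(0)=0$, we also characterize the generic evolutions of the nodal set.

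**Keywords:** Diffusion, Gaussian kernels, scale space, critical points, modes, nodal sets, Cerf theory, maximum principle.

## 1. INTRODUCTION

Temperatures, concentrations, and blurred images all evolve by diffusion, and a common way to summarize such an evolution is to follow its critical points and level sets. In one dimension, the summary obeys a strong law: the number of *modes* (local maxima) cannot grow. This law goes back to Sturm and extends to reaction-diffusion equations [3, 17]. It underlies scale-space filtering [21] as well as Silverman's test for multimodality [20].

In two or more dimensions, the law fails. Lifshitz and Pizer [16] observed that the erosion of a narrow bridge between two hills creates a mode. Damon [7] classified the local events of generic solutions to the heat equation; see also [14]. A sum of isotropic Gaussian kernels can even have more modes than kernels [4]. Edelsbrunner, Fasy, and Rote [8] followed the critical points through all widths for kernels at the vertices of a regular simplex, and they called the resulting system of curves the *chandelier*. Other work bounds the number of modes [1, 2] or their persistence [6]. These results leave open which global histories are possible. The closest result we know is due to Enciso, García-Ferrero, and Peralta-Salas [9]. They construct solutions in which one local maximum follows a prescribed curve, or one component of a level set takes prescribed shapes. They control geometry and timing, which we do not, but they do not control the remaining critical points and components.

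One restriction follows from the maximum principle, on which Koenderink [13] based the theory of scale space: a local maximum that is lower than a local minimum cannot pass it. The contribution of this paper is a proof that, for generic families in dimension $n\ge2$, there is no other topological restriction. We prove this for every equation $\partial_tu=Lu+g(u)$ on a closed connected manifold, with $L$ a Laplacian plus a drift, and for finite sums of identical Gaussian kernels in $\mathbb{R}^n$. The solution reproduces all level sets of the given family at all times, up to smooth changes of coordinates. We deduce that the chandelier of every generic family occurs in diffusion, and that every generic topological type can evolve into every other. On closed manifolds and for $g(0)=0$, a generic moving hypersurface is, up to isotopy and a change of time, the entire nodal set of a solution iff no nodal domain is born.

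The proof runs backward in time. We cut the family into small moves, each supported near one critical point, and we realize each move by adding a thin ridge or valley to the initial function. The ridge melts away before anything else has time to change. It is a general form of the bridge in [16], and the moves are modeled on the elementary paths of Cerf [5]. Superposing terms that decay at widely separated rates was used by Enciso, Lucà, and Peralta-Salas [10] to produce vortex reconnections. The main work here is to show that a melting ridge causes the intended event and no other.

**Outline.** Section 2 provides background on families of functions and on the maximum principle. Section 3 decomposes a family into moves, realizes the moves by diffusion, and derives the Main Theorem and its consequences. Section 4 lists open questions. Appendix A proves the analytic estimate.

## 2. BACKGROUND

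We need some singularity theory and some elementary facts about diffusion, which we collect in two subsections.

### 2.1. Paths of Functions.

In this subsection, we define generic families and say when two of them have the same topology. Throughout, $n\ge2$, and smooth means $C^\infty$. We fix a smooth even function $\kappa:\mathbb{R}\to[0,1]$ that equals $1$ near $0$, is non-increasing on $[0,\infty)$, and is supported in $(-1,1)$.

*Two settings.* We study the equation

$$\partial_t u = Lu+g(u). \tag{1}$$

In the *closed setting*, $M$ is a closed connected $n$-manifold, $L$ is the Laplace–Beltrami operator of a Riemannian metric plus a smooth vector field, and $g:\mathbb{R}\to\mathbb{R}$ is smooth.

In the *Euclidean setting*, $M=\mathbb{R}^n$, $L=\Delta$, $g=0$, and solutions are given by Gaussian convolution. Here we only consider the topology of functions that are positive, tend to zero at infinity, and have negative radial derivative outside some ball centered at the origin. In a family, the ball and the decay must be uniform. Finite sums of Gaussian kernels with widths in a compact interval qualify.

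*Generic paths.* Fix a finite set $\Lambda\subseteq\mathbb{R}$ of *marked levels*. The principal case is $\Lambda=\emptyset$. A function is *excellent* if its critical points are non-degenerate and their values are distinct and unmarked. A *path* is a smooth family $f_t:M\to\mathbb{R}$, with $t$ in a compact interval. It is *generic* if $f_t$ is excellent except at finitely many interior times, the *events*, at each of which exactly one of the following defects occurs.

(i) *Birth or death.* One critical point is degenerate. In local coordinates that depend smoothly on $t$, we have

$$f_t=c(t)+x_1^3+\nu(t)x_1\pm x_2^2\pm\dots\pm x_n^2, \tag{2}$$

where $\nu$ has a simple zero at the event.

(ii) *Crossing.* Two critical values coincide, or a critical value coincides with a marked level, and their difference has a simple zero.

We use the following classical facts; see [5, 12].

- *Normal forms.* Consider a smooth family with any number of parameters. Near a non-degenerate critical point of one member, it has the form $c\pm x_1^2\pm\dots\pm x_n^2$. Near a degenerate critical point as in (i), it has the form (2). The coordinates, $c$, and $\nu$ depend smoothly on the parameters.
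- *Stability.* Suppose the interior of a compact set contains all critical points of a generic path. Then every path that is sufficiently $C^\infty$-close on this set is generic on it.
- *Density.* Every path with excellent ends can be approximated by generic paths with the same ends.

*Equivalence.* Two paths, $f$ and $h$, are *equivalent* if

$$h_{\tau(t)}\circ\varphi_t=\psi_t\circ f_t \tag{3}$$

for all $t$. Here $\tau$ is an increasing diffeomorphism between the time intervals, the $\varphi_t$ are diffeomorphisms of $M$ isotopic to the identity, and the $\psi_t$ are increasing diffeomorphisms of $\mathbb{R}$ that fix the marked levels. Both $\varphi_t$ and $\psi_t$ depend smoothly on $t$. Equivalence of single functions is defined in the same way. An equivalence preserves genericity, and it matches all critical points, their indices, the order of their values, and all level sets together with their embeddings in $M$.

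A *deformation* is a smooth family of generic paths $h^\theta$, $0\le\theta\le1$, with time intervals rescaled to $[0,1]$. The next lemma is an instance of the homotopy method of singularity theory [18]. We include its short proof.

**Lemma (Deformation Lemma).** *The two ends of a deformation are equivalent. Furthermore, if $F^\theta$ is a smooth family of excellent functions with constant critical values, then $F^\theta\circ\varphi^\theta=F^0$ for an isotopy $\varphi^\theta$ that starts at the identity. If $F^\theta$ is independent of $\theta$ outside a compact set, the isotopy has compact support.*

*Proof.* By the normal forms, the event times depend smoothly on $\theta$. We reparametrize time to make them constant. It suffices to find a vector field $X$ on $M$ and a function $Y$ on $\mathbb{R}$, both depending smoothly on $(t,\theta)$, such that $Y$ vanishes on $\Lambda$ and

$$\partial_\theta h+Xh=Y\circ h. \tag{4}$$

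Indeed, their flows in $\theta$ give $\varphi_t$ and $\psi_t$. We take $Y$ supported near the critical values. In the Euclidean setting, $h$ then stays bounded away from zero along each flow line of $X$, so the flow line does not escape to infinity.

By a partition of unity, we may work near one pair $(t,\theta)$. Once $Y$ is chosen, we may also construct $X$ locally in $M$, which is trivial at regular points. Near a non-degenerate critical point with value $c$, the field $X$ exists iff $\partial_\theta h-Y\circ h$ vanishes at that point, that is, iff $Y(c)=\partial_\theta c$. For a value not involved in an event, we set $Y=\partial_\theta c$ near $c$.

At a crossing of $c_1$ and $c_2$, where $c_2$ may be a marked level, we set

$$Y(v)=\partial_\theta c_2+\frac{\partial_\theta(c_1-c_2)}{c_1-c_2}\,(v-c_2)$$

near $c_2$. The quotient is smooth because $c_1-c_2$ has a simple zero at a time that does not depend on $\theta$.

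At a birth or death, $\beta=\partial_\theta\nu/\nu$ is smooth for the same reason. Modulo the spatial derivatives of $h$, Equation (2) gives $\partial_\theta h\equiv\partial_\theta c+\beta\nu x_1$ and $h-c\equiv\frac23\nu x_1$. Hence, (4) is solvable with $Y(v)=\partial_\theta c+\frac32\beta(v-c)$ near $c$.

For the second claim, we take $Y=0$. Away from the critical points, we can take $X=0$ wherever $\partial_\theta F^\theta=0$. $\square$

A deformation is *anchored* if the critical values of the initial function $h^\theta_0$ do not depend on $\theta$. In the Euclidean setting, we also ask that $h_0^\theta$ be independent of $\theta$ outside a compact set. We then write $h^0\simeq h^1$. Two non-decreasing reparametrizations of a generic path, both with positive speed at the events, are related in this way: synchronize the events and interpolate linearly. We can therefore insert pauses. In particular, if $m$ ends where $h$ begins, we get a smooth concatenation $m*h$ by pausing at the junction.

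### 2.2. Peaks and Pits.

In this subsection, we formulate the law and bring the paths that obey it into a convenient form.

*Causality.* A critical point is a *peak* if its Hessian is negative semidefinite, and a *pit* if its Hessian is positive semidefinite. In a generic path, every Hessian has rank at least $n-1\ge1$, so no point is both. The *speed* of a critical point is the value of $\partial_tf$ at this point. In the non-degenerate case, it is the derivative of the critical value. We call a path *causal* if

- whenever a peak and a pit have the same value at the same time, the peak has strictly smaller speed;
- a peak at a marked level has negative speed, and a pit at a marked level has positive speed.

For a generic path and $\Lambda=\emptyset$, this says precisely that no local maximum overtakes a local minimum. We call a path *flattening* if all peaks have negative speed and all pits have positive speed. The peaks form a compact subset of space-time, and so do the pits, so both conditions are open.

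Causality is invariant under equivalence, since (3) multiplies the relevant differences of speeds by positive factors. In a generic solution of (1), we have $Lu<0$ at peaks and $Lu>0$ at pits. A peak with value $v$ therefore has speed less than $g(v)$, and a pit with value $v$ has speed greater than $g(v)$. It follows that *a generic solution is causal if $g$ vanishes on $\Lambda$*.

In the Euclidean setting, we call a function *standard* if it equals $c\,e^{-\|x\|^2}$ outside a compact set, for some $c>0$.

**Lemma (Flattening Lemma).** *Every causal generic path is equivalent to a flattening path whose degenerate critical points have non-zero speed. In the Euclidean setting, we may assume that its functions are standard and agree outside a ball.*

*Proof.* We look for a function $Y_t(v)$ that vanishes on $\Lambda$ and is supported near the critical values. At the value of a pit, it must be less than the speed. At the value of a peak, or of a degenerate critical point that is not a pit, it must be greater than the speed. For fixed $t$, these finitely many conditions are consistent by causality. A solution remains valid for nearby times, and the conditions are convex, so a partition of unity gives $Y_t$ for all $t$.

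Let $\chi_t$ be the flow of $Y_t$, and define $h$ by $f_t=\chi_t\circ h_t$. Then $\partial_tf=Y_t\circ f+\chi_t'(h)\,\partial_th$, so the speeds of $h$ have the required signs.

In the Euclidean setting, we further replace $h$ by $\beta h+(1-\beta)c\,e^{-\|x\|^2}$, with $\beta=\kappa(\|x\|/r)$. We choose $r$ so large that $h$ has negative radial derivative on the support of $1-\beta$, and $c$ so small that $c\,e^{-\|x\|^2}<h$ for $\|x\|\le r$. The new function has negative radial derivative on the same set, so linear interpolation between the two paths is a deformation. $\square$

*Tails.* In $\mathbb{R}^n$, we must prevent critical points from appearing far away. The classical reflection argument does this.

**Lemma (Tail Lemma).** *Let $0<r<r'\le\infty$. Suppose a bounded function $F$ is at least $c\,e^{-r^2}$ for $\|x\|\le r$, equal to $c\,e^{-\|x\|^2}$ for $r<\|x\|<r'$, and zero elsewhere. Then $e^{t\Delta}F$ has negative radial derivative for all $\|x\|\ge r$ and $t>0$.*

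*Proof.* Consider the hyperplane through $x$ orthogonal to $x$. Let $y$ lie on the side of the origin, and let $y^*$ be its mirror image. Then $\|y^*\|\ge\max\{\|y\|,r\}$, which implies $F(y^*)\le F(y)$, with strict inequality for $y$ near the origin. The radial derivative at $x$ is the integral of $F(y^*)-F(y)$ against a positive weight. $\square$

Every standard function satisfies the hypothesis, with $r$ large and $r'=\infty$.

## 3. ANALYSIS

We first reduce a flattening path to a sequence of moves. The notion of a move does not refer to the metric, so it survives the changes of coordinates that accumulate in the construction. We then show that any move can be placed in front of a solution. The Main Theorem follows by induction.

### 3.1. Moves.

A *ridge move* is a generic path $m_\lambda=F+\lambda b$, with $\lambda$ running from $1$ down to $0$, of the following kind. The function $b$ has compact support in a chart $W$, which is an open cube with coordinates $(y,z)\in\mathbb{R}^k\times\mathbb{R}^\ell$, where $k\ge0$ and $\ell\ge1$. Furthermore,

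(a) $F=P(y)-\|z\|^2$ and $b=a(y)$ whenever $\|z\|$ is below some positive constant;

(b) for $0\le\lambda\le1$, every critical point of $m_\lambda$ in $W$ satisfies $z=0$ and $a(y)>0$.

A *valley move* is defined in the same way, with $+\|z\|^2$ in (a) and $a(y)<0$ in (b). Composing a move with a diffeomorphism of $M$ gives a move.

**Lemma (Decomposition Lemma).** *Every causal generic path is equivalent to a concatenation of finitely many moves, each with at most one event. In the Euclidean setting, their functions are standard.*

*Proof.* We may assume that the path $f$ is as in the Flattening Lemma. Fix a time $t_0$, and let $p_1,p_2,\dots$ be the critical points of $F=f_{t_0}$. Choose disjoint cubes $W_i=(-r,r)^n$ of normal form coordinates around them, and let $\chi_i=\prod_j\kappa(x_j/r)$ on $W_i$, extended by zero. For $\gamma=(c_1,c_2,\dots,\nu)$ in a small box around the origin, define

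$$F_\gamma=F+\sum_i c_i\chi_i+\nu x_1\chi_1. \tag{5}$$

The last term is present only if $F$ has a degenerate critical point, which is then $p_1$. The critical points of $F_\gamma$ are the non-degenerate $p_i$ and, in the degenerate case, the points on the first axis of $W_1$ with $3x_1^2=-\nu$. If $t_0$ is not an event, then all $F_\gamma$ are excellent. Otherwise, the exceptions form a hyperplane, the *wall*, given by $\nu=0$, by $c_i=c_j$, or by $c_i=0$.

By the normal forms and isotopy extension, there are a smooth curve $\gamma(t)$ and diffeomorphisms $\varphi_t$, for $t$ near $t_0$, such that $f_t\circ\varphi_t=F_{\gamma(t)}$ near the $p_i$. Here $\gamma(t_0)=0$ and $\varphi_{t_0}$ is the identity. Away from the $p_i$, both sides are close to $F$, so their convex combinations have no critical points there. Solving (4) with $Y=0$, we correct $\varphi_t$ so that

$$f_t\circ\varphi_t=F_{\gamma(t)}\quad\text{on all of } M.$$

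These diffeomorphisms have compact support. Note that $c_i'(t_0)$ is the speed of $p_i$. We restrict to times so close to $t_0$ that each non-zero $c_i'(t_0)$ keeps its sign.

Take two such times, $t'<t''$, with $t'<t_0<t''$ if $t_0$ is an event. We replace the arc of $\gamma$ between them by the polygon that first changes the parameters of $p_1$, then the parameter of $p_2$, and so on. A corner of the polygon can lie on the wall only if the wall is $c_i=c_j$, with $i<j$, and $c_i(t'')=c_j(t')$. We avoid this by adjusting $t'$ or $t''$, which is possible because the two speeds differ. If there is a wall, the arc and the polygon now cross it exactly once and transversally. After synchronizing the crossings, linear interpolation is a deformation with fixed ends.

We claim that every edge of positive length is a move. For non-degenerate $p_i$, the edge has $b=[c_i(t')-c_i(t'')]\chi_i$. If the bracket is positive, then $p_i$ is not a pit, so its normal form has a negative square. We get a ridge move by letting $z$ consist of the variables with negative squares. If the bracket is negative, then $p_i$ is not a peak, and we get a valley move. For degenerate $p_1$, the edge has

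$$b=\big[c_1(t')-c_1(t'')+(\nu(t')-\nu(t''))x_1\big]\chi_1 .$$

Along this edge, the critical points in $W_1$ satisfy $|x_1|=O(\sqrt{t''-t'})$. For small $t''-t'$, the bracket at these points therefore has the sign of $-c_1'(t_0)\ne0$, and the same argument applies.

Finally, we choose such an interval around each event and divide the remaining times into finitely many such intervals without walls. We insert pauses at the division points. On each interval, we compose the $\varphi_t$ on the right with a constant diffeomorphism, chosen so that the results fit together to one isotopy. Composing $f$ with this isotopy and replacing the arcs by polygons gives the concatenation. $\square$

### 3.2. Thin Ridges.

In this subsection, $u$ is a solution of (1) on $[0,T]$, and $m_\lambda=F+\lambda b$ is a ridge move that ends at $F=u_0$. We compress $b$ toward the plane $z=0$ and let it diffuse.

*Profile.* Let $S$ be a closed cube in $\{z=0\}\subseteq W$ whose relative interior contains the support of $a$. An orthonormal frame of the normal bundle and the exponential map define Fermi coordinates near $S$. Let $\xi\in\mathbb{R}^\ell$ be their normal part, so that $\rho=\|\xi\|$ is the distance to $\{z=0\}$. We use $(y,\xi)$ as coordinates near $S$. Set $b_0=a(y)\kappa(\rho/r_0)$, extended by zero, with $r_0$ so small that $b=a(y)$ on the support of $b_0$.

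The thickness of the ridge is governed by a parameter $0<w\le1$. We write

$$s=t+w,\qquad \sigma=\sqrt s,\qquad \mu=\sqrt{w/s},\qquad \lambda=\mu^\ell. \tag{6}$$

We say that a function $J(x,t)$, which depends on $w$, has *order* $\omega=\omega(t,w)$ if

$$\big\|V_1\cdots V_d\,(s\partial_t)^jJ\big\|_{C^i(M)}\le C\,\omega\,\sigma^{-i} \tag{7}$$

for all $d,i,j\ge0$ and all compactly supported smooth vector fields $V_1,\dots,V_d$ tangent to $S$. The constant may depend on these data, but not on $w$ or $t\in[0,T]$. Thus, a derivative across $S$ costs a factor $1/\sigma$, while derivatives along $S$ or away from $S$ cost nothing.

**Lemma (Profile Lemma).** *There is a smooth function $b_1$, vanishing on $S$ and outside the support of $b_0$, with the following property. For small $w$, the solution $v$ of (1) with $v_0=F+b_0e^{-\rho^2/4w}$ exists on $[0,T]$, and*

$$v=u+R+E,\qquad R=\lambda e^{-\rho^2/4s}\Big(b_0+\frac ts\,b_1\Big), \tag{8}$$

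*where $R$ has order $\lambda$ and $E$ has order $s\mu$.*

The proof is in Appendix A. The height of the ridge is proportional to $\lambda$. It drops from $1$ to any given small value in time $O(w)$, during which $u$ hardly changes.

*Critical points.* The ridge remains sharply curved long after it has become low. We therefore need an analysis that is uniform in the ratio between its curvature and that of $F$.

**Lemma (Ridge Lemma).** *Let $u$ be a generic solution on $[0,T]$, and let $m$ be a move that ends at $u_0$. Then there is a generic solution $v\simeq m*u$. In the Euclidean setting, we assume that $u_0$ is standard, and then so is $v_0$.*

*Proof.* The two kinds of moves differ only in signs, so we consider a ridge move. Let $v$ be as in the Profile Lemma. With $\lambda=\lambda(t)$ as in (6), set

$$U^\theta=(1-\theta)(u+\lambda b)+\theta v=u+(1-\theta)\lambda b+\theta R+\theta E. \tag{9}$$

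We show in four steps that, for small $w$, this is an anchored deformation and $U^0\simeq m*u$.

In the Euclidean setting, $v_0$ lies pointwise between $F$ and $F+b$, so the Tail Lemma applies to $u_0$ and $v_0$ with a radius independent of $w$. For small $w$, at every time either $t$ or $\lambda$ is small, so $u+\lambda b$ is positive. Hence, the $U^\theta$ belong to our class of functions, and their critical points lie in a fixed ball.

*Step 1: Location.* Let $Z\subseteq S$ be the set of all critical points in $W$ of the $m_\lambda$, $0\le\lambda\le1$. It is compact, and $a>0$ on $Z$. Let $Z'$ be the finite set of critical points of $F$ outside $W$. We claim that the critical points of $U^\theta_t$ approach $Z\cup Z'$ as $s\to0$, uniformly in $\theta$ and $w$.

Consider a sequence of them with limit $x$. If $x\notin S$, then $R$ and $E$ tend to zero in $C^1$ near $x$. Along a subsequence, $U^\theta_t$ thus converges in $C^1$ near $x$ to a function of the move, which implies $x\in Z'$. If $x\in S$, we differentiate along $S$ and get

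$$\partial_yU^\theta=\partial_yP+\lambda\big(1-\theta+\theta e^{-\rho^2/4s}\big)\,\partial_ya+O(\rho+s).$$

The coefficient of $\partial_ya$ lies in $[0,1]$. Passing to a limit, we find $x\in Z$.

*Step 2: Across the ridge.* Fix a compact neighborhood $N$ of $Z$ in $S$ on which $a>0$. We have $\|z\|^2=Q_y(\xi)+O(\rho^3)$, with $Q_y$ a positive definite quadratic form. Consider a fixed thin tube, $y\in N$ and $\rho\le r_1$, in which $b=b_0=a(y)$ and $a-|b_1|$ is positive. If $r_1$ is small and $s\le1$, then there are constants $c,C>0$ such that

$$\xi\cdot\partial_\xi U^\theta\le-c\rho^2+C\sigma\rho+\theta\lambda e^{-\rho^2/4s}\Big(-\frac{c\rho^2}{s}+C\rho\Big)$$

in the tube. The term $C\sigma\rho$ accounts for $u_t-F$ and $E$. The right-hand side is negative for $\rho\ge C_1\sigma$, with $C_1$ a large constant. It remains to examine the points $\xi=\sigma\zeta$ with $\|\zeta\|\le C_1$.

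Write $o(1)$ for a function that tends to zero as $s\to0$, uniformly in $\theta$ and $w$, together with all its derivatives with respect to $y$, $\zeta$, and $\log s$. Passing from $(y,0)$ to $(y,\sigma\zeta)$ changes the four terms on the right of (9) by

$$-sQ_y(\zeta)+O(s\sigma),\qquad 0,\qquad -\theta\lambda a(y)\big(1-e^{-\|\zeta\|^2/4}\big)+O(\theta\lambda\sigma),\qquad O(\theta s\mu).$$

These error bounds also hold for the derivatives. We divide by $s+\theta\lambda$ and note that

$$\frac{\theta s\mu}{s+\theta\lambda}\le\min\{\mu,\,s\mu^{1-\ell}\}\le s^{1/\ell}.$$

With $\alpha=s/(s+\theta\lambda)$, we obtain

$$\frac{U^\theta_t(y,\sigma\zeta)-U^\theta_t(y,0)}{s+\theta\lambda}=-\alpha\,Q_y(\zeta)-(1-\alpha)\,a(y)\big(1-e^{-\|\zeta\|^2/4}\big)+o(1). \tag{10}$$

For every $\alpha\in[0,1]$ and $y\in N$, the explicit function on the right has exactly one critical point in $\zeta$, namely a non-degenerate maximum at $\zeta=0$. These functions form a compact family, and the derivatives of $\alpha$ with respect to $\log s$ are bounded. By the implicit function theorem, for small $s$ the left-hand side also has exactly one critical point in $\zeta$. It is a non-degenerate maximum $\zeta^*(y,t)=o(1)$. The height of this crest is

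$$\tilde U^\theta_t(y)=U^\theta_t(y,\sigma\zeta^*)=P(y)+\lambda a(y)+o(1). \tag{11}$$

By the Morse lemma with parameters, $U^\theta_t$ has the form $\tilde U^\theta_t(y)-\|z\|^2$ in suitable coordinates near the crest. Near $Z'$, we have $U^\theta_t=F+o(1)$, with all derivatives. For small $s$, the critical points of $U^\theta$, with their values and local forms, are therefore those of a family that is $o(1)$-close to $m_\lambda$ on a fixed neighborhood of $Z\cup Z'$.

*Step 3: Genericity.* Choose $\lambda_0>0$ such that $m_\lambda$ is excellent for $\lambda\le\lambda_0$. By Step 2, there is $\delta>0$, smaller than all event times of $u$, such that $U^\theta_t$ is excellent whenever $\lambda\le\lambda_0$ and $s\le2\delta$. Now let $w\to0$.

On the time interval where $\lambda\ge\lambda_0$, we have $s=O(w)$ and $s\partial_t=-\frac\ell2\lambda\partial_\lambda$. Parametrized by $\lambda$, the family in Step 2 converges smoothly to $m$. On $[\delta,T]$, the path $U^\theta$ converges smoothly to $u$. In between, its functions are excellent. By stability, all $U^\theta$ are generic for small $w$.

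At $t=0$, we have $\zeta^*=0$ and $\tilde U^\theta_0=P+a$ exactly, and $U_0^\theta=F$ outside the support of $b$. The initial critical values are thus those of $m_1$, and the deformation is anchored.

*Step 4: Separating the two motions.* Decrease $\delta$ so that $u_{t'}+\lambda'b$ is excellent for all $t',\lambda'\in[0,\delta]$. Let $\pi$ be a smooth non-decreasing function that vanishes on $[0,\delta/2]$ and is the identity on $[\delta,\infty)$. Set $\pi_\theta=(1-\theta)\,\mathrm{id}+\theta\pi$, and consider the paths

$$t\mapsto u_{\pi_\theta(t)}+\pi_\theta(\lambda(t))\,b .$$

As $w\to0$, they converge smoothly to $m$ where $\lambda\ge\delta$, and to $u$ where $t\ge\delta$. In between, they are excellent. They are therefore generic, and they all start at $m_1$. For $\theta=0$, the path is $U^0$. For $\theta=1$, it runs through $m$, pauses, and runs through $u$. Hence, $m*u\simeq U^0\simeq U^1=v$. $\square$

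### 3.3. Realization.

We now assemble the moves and, in the Euclidean setting, replace the initial function by point masses.

*Induction.* We claim that every concatenation of moves provided by the Decomposition Lemma is related to a solution by an anchored deformation. We begin with the constant path at the final function. The solution that starts at this function remains excellent for a short time, which settles this case.

Suppose next that $h\simeq u$ through a deformation $h^\theta$, with $u$ a solution, and let $m$ be the move that precedes $h$. Since the deformation is anchored, the Deformation Lemma gives $h_0^\theta=h_0\circ(\varphi^\theta)^{-1}$. The paths $(m\circ(\varphi^\theta)^{-1})*h^\theta$ show that $m*h\simeq m'*u$, where $m'=m\circ(\varphi^1)^{-1}$ is again a move. The Ridge Lemma gives a solution $v\simeq m'*u$, which completes the induction.

*Point masses.* In the Euclidean setting, we now have a generic solution $u$ on $[0,T]$ with $u_0$ standard. Choose $t_0>0$ before the first event. The restriction to $[t_0,T]$ is equivalent to $u$.

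Let $r$ be as in the Tail Lemma, and set $u_0$ to zero outside the ball of radius $r'$. As $r'\to\infty$, the resulting solutions converge smoothly to $u$ for $t\in[t_0,T]$, and they have negative radial derivative for $\|x\|\ge r$. For large $r'$, linear interpolation is thus a deformation.

Fix such an $r'$, and approximate the truncated initial function weakly by equal masses at finitely many distinct points in the ball of radius $r'$. The solutions converge smoothly on compact subsets of $\mathbb{R}^n\times[t_0,T]$. Their radial derivative is eventually negative for $r\le\|x\|\le r'+1$. It is negative beyond this range because this is true for every single kernel. Again, linear interpolation is a deformation. A parabolic dilation of space and time finally makes the total mass equal to $1$ without changing the function values.

*Summary.* Together with the necessity of causality, shown in Section 2.2, we have proved the following.

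**Main Theorem.** *Let $n\ge2$, let $\Lambda$ be a finite set of marked levels, and let $f$ be a generic path, in the closed or the Euclidean setting.*

1. *If $f$ is causal, then it is equivalent to a solution of (1). In the Euclidean setting, there are points $x_1,\dots,x_N\in\mathbb{R}^n$ and times $0<t_0<t_1$ such that the solution can be taken to be*

$$u_t(x)=\frac1N\sum_{i=1}^N\frac{e^{-\|x-x_i\|^2/4t}}{(4\pi t)^{n/2}},\qquad t_0\le t\le t_1. \tag{12}$$

2. *If $f$ is equivalent to a solution of (1) and $g$ vanishes on $\Lambda$, then $f$ is causal.*

*In particular, for $\Lambda=\emptyset$, the path is equivalent to a solution iff no local maximum overtakes a local minimum.*

### 3.4. Consequences.

In this subsection, we apply the theorem to function values, critical points, nodal sets, and monotone invariants. Unless stated otherwise, $\Lambda=\emptyset$, the results hold in both settings, and Euclidean solutions can be taken of the form (12).

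*Values and resilience.* Marked levels let us control the function values.

**Corollary (Value Corollary).** *For every flattening generic path $f$ and every $\varepsilon>0$, there is an equivalence to a solution $u$ such that $|u_{\tau(t)}\circ\varphi_t-f_t|<\varepsilon$ everywhere.*

*Proof.* Choose finitely many levels, less than $\varepsilon$ apart, whose span contains the range of $f$. By Sard's theorem, we can choose them one at a time so that $f$ stays generic when they are marked. A flattening path is causal for any marked levels, and $\psi_t$ preserves the intervals between them. $\square$

Under this equivalence, the persistence diagrams of $f$ and $u$ have the same pairing, and corresponding points differ by less than $\varepsilon$ in each coordinate. The hypothesis is natural, since for $g=0$ every generic solution is flattening.

The stages of the evolution can also be made long-lived. In the Ridge Lemma, a new event happens at a time $O(w)$, while the other event times converge to those of $u$. We can therefore make all ratios of consecutive event times as large as we wish. In (12), every stage between two events then survives any prescribed factor of widening.

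*Spikes.* If we care only about critical points or zeros, we can enforce causality by putting spikes on the peaks and pits. For a path that is generic with $\Lambda=\{0\}$, we say that *a nodal domain is born* if a peak passes through $0$ upward or a pit passes through $0$ downward.

**Lemma (Spike Lemma).** *Let $f$ be generic with $\Lambda=\{0\}$, and suppose no nodal domain is born. Then there is a smooth function $\eta(x,t)$ such that $fe^{\eta}$ is causal and all $fe^{\theta\eta}$, $0\le\theta\le1$, have the same critical points, with the same indices. If $f>0$, then all peaks of $fe^\eta$ are higher than all pits at each time, and at the two end times, $\eta$ is positive at the peaks and negative at the pits.*

*Proof.* Choose smooth functions $\alpha(t),\beta(t)\ge0$ with $\alpha+\beta=1$, both equal to $\frac12$ at the ends. We let $\alpha$ vanish near the times at which a peak is degenerate or has value $0$, and we let $\beta$ vanish near the corresponding times for pits. This is possible because these events are distinct. Summing over the peaks $p$ and pits $q$ of $f_t$, we set

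$$\eta=H\operatorname{sign}(f)\Big[\alpha\sum_p\kappa\big(\operatorname{dist}(x,p)/r\big)-\beta\sum_q\kappa\big(\operatorname{dist}(x,q)/r\big)\Big].$$

For small $r$, the balls that contribute are disjoint and avoid the zeros of $f$. In each of them, $f$ has non-zero derivative along the geodesic rays from the center, except at the center itself. The factor $e^{\theta\eta}$ reinforces this monotonicity and is constant near the center. Hence, the critical points and their indices are unchanged. So are the births and deaths, and the passages through $0$.

Suppose a peak $p$ and a pit $q$ have the same positive value under $fe^\eta$. Then $f(p)=e^{-H}f(q)$. If $f>0$, this is impossible for large $H$, and indeed every peak is higher than every pit. In general, for large $H$ it can happen only near a time at which $p$ passes through $0$. There $\alpha=0$ and $\beta=1$. The speed of $p$ is thus below a negative constant independent of $H$, while the new speed of $q$ is $O(e^{-H})$. This is the inequality required for causality. The case of a common negative value is symmetric. $\square$

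We can bring the critical values of $fe^\eta$ into general position by multiplying with a function close to $1$ that is locally constant in $x$ near the critical points. This makes the path generic, and it preserves causality, zeros, and critical points.

*Chandeliers.* Following [8], the *chandelier* of a path is the set of pairs $(x,t)$ such that $x$ is critical for $f_t$, labeled by index. We call two subsets of space-time *isotopic* if they correspond under a map $(x,t)\mapsto(\varphi_t(x),\tau(t))$ as in (3).

**Corollary (Chandelier Corollary).** *The chandelier of every generic path, causal or not, is isotopic to the entire chandelier of a solution, with the same indices.*

*Proof.* In the closed setting, add a constant to make the path positive. Then apply the Spike Lemma and the Main Theorem. $\square$

For example, every generic chandelier also occurs upside down. Furthermore, take any finite sequence of positive integers in which consecutive terms differ by one. Creating and cancelling pairs of a maximum and a saddle in disjoint small balls gives a generic path with these numbers of modes. The sequence is therefore the exact sequence of mode counts of a sum of identical Gaussian kernels in the plane, over an interval of growing widths.

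*Nodal sets.* Next we consider the zero set in space-time.

**Corollary (Nodal Corollary).** *In the closed setting with $g(0)=0$, let $f$ be generic with $\Lambda=\{0\}$. Its zero set is isotopic to the entire zero set of a solution iff no nodal domain is born.*

*Proof.* Sufficiency follows from the Spike Lemma and the Main Theorem. Conversely, suppose a solution $u$, generic or not, has a zero set in which a nodal domain is born. Up to a time shortly after the birth, the new domain sweeps out a region in which $u\ne0$ and on whose parabolic boundary $u=0$. Since $g(u)/u$ is bounded, this contradicts the maximum principle. $\square$

*Monotone invariants.* The law restricts the order of events, but it puts no restriction on the outcome.

**Corollary (Reachability Corollary).** *For any two excellent functions $F$ and $G$, there is a solution that starts at a function equivalent to $F$ and ends at a function equivalent to $G$. Hence, a real-valued invariant of the equivalence classes of excellent functions that never increases along solutions is constant.*

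*Proof.* We may assume that $F$ and $G$ are positive. By openness of causality and density of generic paths, it suffices to connect them by a causal path.

We first remove all but one of the local maxima of $F$ by classical Morse theory. Suppose there are at least two, and let $p$ be the lowest. Take a generic gradient-like vector field. Since $M$ is connected, some saddle $q$ of index $n-1$ has one ascending trajectory that ends at $p$ and one that ends at a different maximum. By the rearrangement theorem, we can raise $q$, keeping all other critical values fixed, until its value is adjacent to that of $p$. By Morse's cancellation theorem, the two points can then be removed in a single death, within a band of levels that contains no other critical value. See [19, §§4, 5, 8] for these theorems and [15] for their form as paths. No peak meets the value of a pit in this process. Repeating it, we reach an excellent function $F'$ with only one peak.

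Let $f_t$, $0\le t\le1$, be any positive generic path from $F'$ to $G$, and take $\eta$ from the Spike Lemma. We follow $F'e^{\theta\eta_0}$ for $\theta$ from $0$ to $1$, then $f_te^{\eta_t}$, and finally $Ge^{\theta\eta_1}$ for $\theta$ from $1$ to $0$. In the first two parts and at the junctions, all peaks are higher than all pits. The last part is flattening. The concatenation is therefore causal. $\square$

The one-dimensional law of Sturm thus has no counterpart among the topological invariants of excellent functions. For an earlier obstruction of a different kind, based on order structures, see [11].

## 4. DISCUSSION

This paper characterizes the generic topological histories of diffusion in dimension at least two. The answer is the same for all equations (1) on a given closed manifold, and in $\mathbb{R}^n$ it is attained by finitely many identical Gaussian kernels. The extra modes studied in [8] are thus instances of a general flexibility. A method that tracks critical points or level sets through scale space must be prepared for every causal generic history, unless it makes quantitative assumptions about the data.

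The construction gives no useful bound on the number of kernels, since each ridge is much thinner than the previous one. How many kernels are needed to realize a history with a given number of critical points and events? We can separate the events widely, but we cannot prescribe their times. Which histories fit into a bounded ratio of widths, without additional critical points? We also have no control over the diffeomorphisms $\varphi_t$, and it would be interesting to combine exact topology with geometric control as in [9]. Finally, we ask whether the criterion remains valid for quasilinear equations, such as the mean curvature flow of graphs, in which a thin ridge no longer has a Gaussian profile.

## REFERENCES

[1] C. Améndola, A. Engström and C. Haase. Maximum number of modes of Gaussian mixtures. *Inf. Inference* **9** (2020), 587–600.

[2] C. Améndola and J. I. Rodriguez. A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558, 2026.

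[3] S. Angenent. The zero set of a solution of a parabolic equation. *J. Reine Angew. Math.* **390** (1988), 79–96.

[4] M. Carreira-Perpiñán and C. Williams. An isotropic Gaussian mixture can have more modes than components. Rept. EDI-INF-RR-0185, Univ. Edinburgh, 2003.

[5] J. Cerf. La stratification naturelle des espaces de fonctions différentiables réelles et le théorème de la pseudo-isotopie. *Publ. Math. IHÉS* **39** (1970), 5–173.

[6] C. Chen and H. Edelsbrunner. Diffusion runs low on persistence fast. In "Proc. 13th Internat. Conf. Comput. Vision, 2011", 423–430.

[7] J. Damon. Local Morse theory for solutions to the heat equation and Gaussian blurring. *J. Diff. Equations* **115** (1995), 368–401.

[8] H. Edelsbrunner, B. T. Fasy and G. Rote. Add isotropic Gaussian kernels at own risk: more and more resilient modes in higher dimensions. *Discrete Comput. Geom.* **49** (2013), 797–822.

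[9] A. Enciso, M. Á. García-Ferrero and D. Peralta-Salas. Approximation theorems for parabolic equations and movement of local hot spots. *Duke Math. J.* **168** (2019), 897–939.

[10] A. Enciso, R. Lucà and D. Peralta-Salas. Vortex reconnection in the three dimensional Navier–Stokes equations. *Adv. Math.* **309** (2017), 452–486.

[11] G. Fusco and S. M. Verduyn Lunel. Order structures and the heat equation. *J. Diff. Equations* **139** (1997), 104–145.

[12] A. Hatcher and J. Wagoner. *Pseudo-Isotopies of Compact Manifolds.* Astérisque **6**, 1973.

[13] J. J. Koenderink. The structure of images. *Biol. Cybern.* **50** (1984), 363–370.

[14] A. Kuijper and L. M. J. Florack. The relevance of non-generic events in scale space models. *Internat. J. Comput. Vision* **57** (2004), 67–84.

[15] F. Laudenbach. A proof of Morse's theorem about the cancellation of critical points. *C. R. Math. Acad. Sci. Paris* **351** (2013), 483–488.

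[16] L. M. Lifshitz and S. M. Pizer. A multiresolution hierarchical approach to image segmentation based on intensity extrema. *IEEE Trans. Pattern Anal. Mach. Intell.* **12** (1990), 529–540.

[17] H. Matano. Nonincrease of the lap-number of a solution for a one-dimensional semilinear parabolic equation. *J. Fac. Sci. Univ. Tokyo Sect. IA Math.* **29** (1982), 401–441.

[18] J. N. Mather. Stability of $C^\infty$ mappings II: infinitesimal stability implies stability. *Ann. of Math.* **89** (1969), 254–291.

[19] J. Milnor. *Lectures on the h-Cobordism Theorem.* Princeton Univ. Press, 1965.

[20] B. W. Silverman. Using kernel density estimates to investigate multimodality. *J. Royal Stat. Soc., B* **43** (1981), 97–99.

[21] A. L. Yuille and T. A. Poggio. Scaling theorems for zero crossings. *IEEE Trans. Pattern Anal. Mach. Intell.* **8** (1986), 15–25.

## APPENDIX A

In this appendix, we prove the Profile Lemma. We first show that $R$ almost solves the linear equation, and then we estimate $E$.

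*Approximate solution.* Let $D=\nabla(\rho^2/2)$. By the Gauss lemma, $\|D\|=\rho$, and $D$ is the radial field $\xi\cdot\partial_\xi$ of the Fermi coordinates. In particular, if a function $h$ vanishes on $S$, then $Dh-h$ vanishes there to second order. Write $L(\rho^2/2)=\ell+q$, noting that $q$ vanishes on $S$. For $K=\lambda e^{-\rho^2/4s}$, we have

$$\partial_tK=K\Big(\frac{\rho^2}{4s^2}-\frac{\ell}{2s}\Big),\qquad \nabla K=-\frac{K}{2s}D,\qquad LK=K\Big(\frac{\rho^2}{4s^2}-\frac{\ell+q}{2s}\Big).$$

For every function $A(x,t)$, this gives

$$(\partial_t-L)(KA)=K\Big[\partial_tA+\frac1s\Big(DA+\frac q2A\Big)-LA\Big].$$

Define $b_1=-Db_0-\frac q2b_0$, which vanishes on $S$, and $b_2=Db_1-b_1+\frac q2b_1$, which vanishes on $S$ to second order. Substituting $A=b_0+\frac tsb_1$ and using $\partial_t(t/s)=w/s^2$, we get

$$(\partial_t-L)R=K\Big[\frac ts\cdot\frac{b_2}{s}-LA\Big]. \tag{13}$$

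Consider finite sums of terms $Ks^{-j}A_j$. Here $A_j$ is a polynomial in $t/s$ whose coefficients are smooth functions that are supported in the support of $b_0$ and vanish on $S$ to order $2j$. Both $R$ and (13) are such sums. If $V$ is tangent to $S$, then $V(\rho^2)$ vanishes on $S$ to second order. The class of these sums is therefore closed under $V$, and it is also closed under $s\partial_t$. Substituting $\xi=\sigma\zeta$ shows that each sum has $C^i$-norm $O(\lambda\sigma^{-i})$. Hence, $R$ and $(\partial_t-L)R$ have order $\lambda$. Since $\ell\ge1$, they also have order $\mu$.

*Error term.* The functions $u$ and $R$ are bounded independently of $w$. We modify $g$ outside a large interval so that it has compact support, which guarantees that $v$ exists on $[0,T]$. The bound $|E|\le Cs\mu=C\sqrt{ws}$ proved below shows that, for small $w$, the solution is not affected by this modification. The error satisfies $E_0=0$ and

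$$(\partial_t-L)E=g(u+R+E)-g(u)-(\partial_t-L)R. \tag{14}$$

We use the standard smoothing estimates

$$\|e^{tL}h\|_{C^i}\le C\,t^{-(i-i')/2}\,\|h\|_{C^{i'}},\qquad 0\le i'\le i,\quad 0<t\le T. \tag{15}$$

In $\mathbb{R}^n$, they follow by differentiating the kernel. On a closed manifold, they follow from the maximum principle applied to $\sum_{j\le i}\epsilon^jt^{\max\{j-i',0\}}\|\nabla^je^{tL}h\|^2$, with $\epsilon$ small.

We first prove (7) for $E$, with $\omega=s\mu$ and without time derivatives. The proof is by induction on the number $d$ of vector fields and, for fixed $d$, on $i$. Set $\Phi=V_1\cdots V_dE$ and $J=(\partial_t-L)\Phi$. Applying the fields to (14) shows that $J$ consists of three kinds of terms.

- Commutators with $L$ give differential operators of order at most two, applied to derivatives of $E$ along fewer than $d$ of the fields. By induction, their $C^i$-norms are $O(s\mu\sigma^{-i-2})=O(\mu\sigma^{-i})$.
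- Derivatives of $(\partial_t-L)R$ obey the same bound.
- The difference $g(u+R+E)-g(u)$ is the product of $R+E$ with a smooth function of $u$ and $R+E$ whose derivatives are bounded. By the product and chain rules, every resulting term contains $R$, $E$, or one of their derivatives as a factor. The only terms not already controlled are bounded multiples of $\Phi$.

In particular, $|J|\le C\mu+C|\Phi|$. Since $\int_0^t\mu\,dt'\le2s\mu$, the maximum principle and Gronwall's inequality give $|\Phi|\le Cs\mu$. This is the case $i=0$.

Now let $i\ge1$, and assume the bound for $\Phi$ up to $i-1$. The same three observations give $\|J\|_{C^0}\le C\mu$ and $\|J\|_{C^{i-1}}\le C\mu\sigma^{1-i}$. We split Duhamel's integral,

$$\Phi_t=\int_0^te^{(t-t')L}J_{t'}\,dt',$$

at $t-t'=s/2$. For $t-t'\ge s/2$, we use (15) with $i'=0$. These times contribute at most $C\sigma^{-i}\int_0^t\mu\,dt'\le Cs\mu\sigma^{-i}$ to the $C^i$-norm. For $t-t'<s/2$, the quantities $s$ and $\mu$ at time $t'$ are comparable to those at time $t$, and we use (15) with $i'=i-1$. These times contribute at most

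$$C\mu\sigma^{1-i}\int_0^{s/2}x^{-1/2}\,dx\le Cs\mu\sigma^{-i}.$$

This completes the induction.

It remains to include the time derivatives. By (14), $s\partial_tE$ is the sum of $sLE$ and $s$ times the right-hand side of (14). The operator $sL$ preserves the spatial bounds in (7), and the right-hand side satisfies them with $\omega=\mu$. Differentiating this identity repeatedly gives (7) for all $j$, by induction. Hence, $E$ has order $s\mu$. $\square$
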